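\documentclass[a4paper,11pt]{article}
\usepackage[hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\OI}{\mathsf{OI}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Blg}{\mathsf{B}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Dr}{\mathcal{D}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Yr}{\mathcal{Y}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\SL}{\mathrm{SL}}
\setenumerate{label=(\alph*)}

\begin{document}

\begin{center}
{\Large\bfseries Order-Invariant Approximation:\\[2pt]
A Nearly Logarithmic Threshold and a Solubility Dichotomy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
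\end{center}

\bigskip
\noindent\textbf{Abstract.}
G\"o\"os, Hirvonen, and Suomela showed that constant-time distributed approximation algorithms gain nothing from a linear order on the nodes. For simple $\PO$-checkable problems on lift-closed families of bounded-degree graphs, anonymous algorithms with a port numbering and orientation do equally well. We determine, up to a factor $O(\log\log n)$, the running time at which an order starts to help.

In the same setting, an order-invariant algorithm with running time $T(n)=o(\log n/\log\log n)$ can be simulated anonymously in time $T(n^2)$ on all large instances, with an additive loss of $o(n)$ in the size of the solution. On the other hand, there is a lift-closed bounded-degree family on which a certain constant-factor approximation of maximum matching takes $O(\log n)$ rounds with an order and $\Omega(\sqrt n)$ rounds without one.

We also consider the lifts of one fixed connected graph whose edge labels act as permutations of the nodes. Here an anonymous algorithm cannot match a single edge. An order-invariant algorithm needs $n^{\Omega(1)}$ rounds for a constant-factor approximation if the permutations generate a soluble group, and only $2^{O(\sqrt{\log n})}$ rounds if they do not.

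The simulation rests on an explicit construction of $(1-\epsilon,r)$-homogeneous $2k$-regular graphs of girth larger than $2r+1$ on $(2kr/\epsilon)^{O(r)}$ nodes. The original construction gives a bound that is doubly exponential in $r$, and $(2k-1)^r$ nodes are necessary.

\section{Introduction}

We compare deterministic distributed algorithms in two models.
\begin{itemize}[leftmargin=4em]
\item[($\OI$)] \emph{Order-invariant algorithms.} The nodes are linearly ordered. An algorithm may compare the nodes that it sees, but it has no numerical identifiers.
\item[($\PO$)] \emph{Port numbering and orientation.} The nodes are anonymous. Each node can tell its incident edges apart, and each edge has a direction.
\end{itemize}
In both models the nodes know the number of nodes $n$, and time is measured in synchronous rounds. The maximum degree is bounded by a constant throughout.

\subsection{Approximation in Constant Time}

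We use the terminology of G\"o\"os, Hirvonen, and Suomela~\cite{ghs}. An optimisation problem is \emph{simple} if it asks for a smallest or a largest feasible set of nodes or edges. It is \emph{$\PO$-checkable} if feasibility can be verified by a constant-time $\PO$-algorithm that does not know~$n$. Matchings, vertex covers, and dominating sets are examples.

The main theorem of~\cite{ghs} concerns such problems on graph families that are closed under lifts, that is, under taking covering graphs. Any approximation ratio that is achievable in constant time with unique identifiers is then achievable in constant time in $\PO$. One step of the proof is the Ramsey argument of Naor and Stockmeyer~\cite{ns}, which replaces identifiers by an order. The other step, which was the new one, removes the order. We ask how far beyond constant time this second step can go.

\subsection{Beyond Constant Time}

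Identifiers of $O(\log n)$ bits break symmetry in $O(\log^* n)$ rounds~\cite{cv}; see Boudier et al.~\cite{cycles} for a classification of approximation problems on directed cycles. An order is much weaker. If a directed cycle is ordered along its edges, then most nodes see identical neighbourhoods for $\Omega(n)$ rounds. The use of symmetrically ordered cycles in lower bounds goes back to Frederickson and Lynch~\cite{fl}.

For larger degrees, the role of an order is well understood as long as only feasibility matters. An infinite regular edge-labelled tree has an order that looks the same from every node, and this gives a simulation of $\OI$ in $\PO$ that preserves feasibility~\cite[Section~5.3]{ghs2}. Moreover, $o(\log n)$-time $\OI$-algorithms for locally checkable labellings can be sped up to constant time; see, e.g.,~\cite{rozhon}.

An approximation ratio, however, refers to a whole finite graph, and a finite piece of the tree is dominated by its boundary. One needs \emph{homogeneous graphs}: finite ordered graphs of large girth in which almost all radius-$r$ neighbourhoods are isomorphic. These are constructed in~\cite{ghs} from iterated wreath products, using a girth estimate of Gamburd et al.~\cite{gamburd}. The size bound given by that proof is doubly exponential in $r$ at best, so it says nothing about running times above $O(\log\log n)$. We are not aware of a later improvement.

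\subsection{Main Results}

Our first result extends the simulation to nearly logarithmic time.

\begin{thm}[Main Theorem]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $\Pi$ be a simple $\PO$-checkable problem, and let $\Ff$ be a bounded-degree family that is closed under lifts. Suppose that an $\OI$-algorithm finds an $\alpha$-approximation of $\Pi$ in $\Ff$ in time $T(n)$, where
\[
T(n)\le c_0\log n/\log\log n\quad\text{for all large } n.
\]
Then there is a $\PO$-algorithm with running time $T(n^2)$ that finds a feasible solution on every sufficiently large $n$-node graph $\Gr\in\Ff$. The size of the solution is
\begin{itemize}[noitemsep,label=--]
\item at most $(\alpha+o(1))\opt(\Gr)$, if $\Pi$ is a minimisation problem,
\item at least $\opt(\Gr)/\alpha-o(n)$, if $\Pi$ is a maximisation problem.
\end{itemize}
\end{thm}

The theorem holds for families of plain graphs, where the port numbering and orientation are adversarial. It also holds for families of \emph{$L$-digraphs}, where they are part of the instance in the form of directed edges with labels from a set $L$; see Section~\ref{sec:models}. In both cases the bound on $T$ is optimal up to a factor $O(\log\log n)$.

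\begin{thm}\label{thm:sep}
Consider the maximum matching problem.
\begin{enumerate}
\item There is a lift-closed family of $L$-digraphs, $|L|=3$, on which an $\OI$-algorithm finds a $6$-approximation in $O(\log n)$ rounds, while any $\PO$-algorithm with a constant approximation ratio needs $\Omega(\sqrt n)$ rounds.
\item There is a lift-closed family of plain graphs of maximum degree $6$ on which a $102/97$-approximation takes $O(\log n)$ rounds in $\OI$ and $\Omega(\sqrt n)$ rounds in $\PO$.
\end{enumerate}
\end{thm}

In these examples an order saves time. We next turn to instances on which $\PO$-algorithms fail whatever their running time. Call an $L$-digraph \emph{full} if the edges with each label form a permutation of the nodes. The group generated by these permutations is the \emph{monodromy group} of the graph. All nodes of a full $L$-digraph look alike in $\PO$, so the only matching that a $\PO$-algorithm can output is empty.

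\begin{thm}\label{thm:dich}
Fix a connected simple full $L$-digraph $\Gr$ with $|L|=k\ge1$ and monodromy group $Q$. Consider the maximum matching problem on the family of all label-preserving lifts of $\Gr$.
\begin{enumerate}
\item If $Q$ is soluble, there is a $\gamma>0$ such that any $\OI$-algorithm with a constant approximation ratio needs $\Omega(n^\gamma)$ rounds.
\item If $Q$ is not soluble, an $\OI$-algorithm finds a $2k$-approximation in $2^{O(\sqrt{\log n})}$ rounds.
\end{enumerate}
\end{thm}

Thus the polynomial lower bound for directed cycles extends precisely to the soluble case. On the lifts of a Cayley graph of the alternating group $A_5$, for example, \emph{every} linear order breaks symmetry everywhere within distance $n^{o(1)}$.

\subsection{An Application}

Lower bounds in $\PO$ are often proved with one symmetric instance. All such bounds carry over to nearly logarithmic time in $\OI$, with no loss in the ratio.

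\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, for each $\Gr_0\in\Ff$ there is a constant-time $\PO$-algorithm that finds an $\alpha$-approximation on $\Gr_0$.
\end{cor}
\begin{proof}
Run the $\PO$-algorithm of Theorem~\ref{thm:main} on $m$ disjoint copies of $\Gr_0$. For each fixed large $m$ this is a constant-time algorithm, and it produces the same feasible solution in every copy. The loss per copy tends to $0$ as $m\to\infty$. Since $\Gr_0$ has finitely many solutions, the solution is an $\alpha$-approximation when $m$ is large enough.
\end{proof}

For instance, the lower bound $4-1/\lfloor\Delta/2\rfloor$ for edge dominating sets in graphs of maximum degree $\Delta\ge2$ is of this kind~\cite{eds,ghs}. It therefore holds for $\OI$-algorithms with running time $c_0\log n/\log\log n$.

\subsection{Overview}

Each theorem comes from a bound on the size of an ordered graph that looks homogeneous up to distance $r$.
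\begin{enumerate}
\item Sections~\ref{sec:main} and~\ref{sec:constr}: We construct homogeneous graphs on $(2kr/\epsilon)^{O(r)}$ nodes and insert them into the product construction of~\cite{ghs}. In place of soluble groups we use matrices in $\SL_2(\mathbb{R})$ that are close to the identity. The order comes from the classical action of this group on directions in the plane. The girth argument follows Margulis~\cite{margulis}.
\item Section~\ref{sec:sep}: In a homogeneous region, a short cycle at one node is repeated at all nearby nodes. We give graphs in whose lifts this cannot happen. Homogeneous regions of these lifts must grow exponentially.
\item Section~\ref{sec:dich}: In a homogeneous region of slow growth, commutators move a node much less than their factors do. An insoluble group lets us iterate this observation. The key lemma is a finitary version of Plante's construction of invariant measures from subexponential growth~\cite{plante}; see Longobardi et al.~\cite{lmr} for related results on ordered groups.
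\end{enumerate}

\subsection{Discussion}

By the Ramsey argument of~\cite{ns}, applied to each $n$ separately, our lower bounds also hold for algorithms that use identifiers but must work for arbitrarily large ones.

Two gaps remain. We do not know whether homogeneous graphs on $2^{O(r)}$ nodes exist for fixed $k$ and $\epsilon$; this is the source of the factor $\log\log n$ between Theorems~\ref{thm:main} and~\ref{thm:sep}. In Theorem~\ref{thm:dich}(b), we can only exclude running time $o(\log n/\log\log n)$, by Theorem~\ref{thm:main}. Note also that our families are closed under all lifts. We do not treat the variant for connected graphs that appears in~\cite{ghs}.

\section{Two Models of Distributed Computing}\label{sec:models}

All graphs are finite, logarithms are to base $2$, and running times are non-decreasing functions of $n$.

\subsection{Edge-Labelled Digraphs}

Let $L$ be a set of $k$ labels, and call the elements of $L\cup L^{-1}$ \emph{letters}. Let $F$ be the free group on $L$. We write $|w|$ for the reduced length of $w\in F$, and $B_r=\{w\in F:|w|\le r\}$.

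An \emph{$L$-digraph} is a directed graph with edge labels from $L$ in which each node has at most one outgoing and at most one incoming edge with each label. A reduced word $w$ describes at most one walk from a node $x$, where inverse letters traverse edges backwards. If the walk exists, $xw$ denotes its endpoint. In a full $L$-digraph it always exists, and we have a right action of $F$. Input graphs are \emph{simple}: the underlying undirected graph has no loops or parallel edges. Auxiliary graphs need not be simple.

A graph $\Hr$ is a \emph{lift} of $\Gr$ if there is a surjection $\varphi\colon V(\Hr)\to V(\Gr)$ such that, for each node $x$ and letter $s$, the node $xs$ exists if and only if $\varphi(x)s$ does, and then $\varphi(xs)=\varphi(x)s$.

A port numbering and orientation turn a plain graph of maximum degree $\Delta$ into an $L$-digraph with $k\le\Delta^2$: label each edge by its two port numbers. Doing this in all possible ways turns a lift-closed family of plain graphs into a lift-closed family of $L$-digraphs. Hence we can work with $L$-digraphs everywhere except in Section~\ref{ssec:plain}.

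\paragraph{Products.}
Let $\Hr$ be full. The product $\Hr\times\Gr$ has the nodes $(y,v)\in V(\Hr)\times V(\Gr)$, and $(y,v)s=(ys,vs)$ whenever $vs$ exists. It is a lift of $\Gr$, and it is simple if either factor is. If $\Hr$ is ordered, we order the product by the first coordinate and break ties arbitrarily.

\subsection{Views and Types}

The \emph{$r$-view} of a node $x$ is the set $W_r(x)=\{w\in B_r: xw\text{ exists}\}$. In an ordered graph, the \emph{$r$-type} of $x$ is the set $W_r(x)$ together with the total preorder
\[
u\preceq_x v\iff xu\le xv .
\]
We write $u\prec_x v$ if $xu<xv$. The $r$-type describes, up to isomorphism, the ordered subgraph traced out by the walks of length at most $r$ from $x$. In particular, it records which walks end at the same node.

In an \emph{$\OI$-algorithm} with running time $T$, the output of a node is a function of $n$ and its $T(n)$-type. In a \emph{$\PO$-algorithm} it is a function of $n$ and its $T(n)$-view. Using induced neighbourhoods instead, as in~\cite{ghs}, changes running times by at most one round.

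For node problems the output is a bit. For edge problems it is the set of letters of the chosen incident edges, and the two ends of an edge must agree. In either case the size of a solution is a sum of contributions of the nodes, each in $[0,k]$ and determined by the output of that node.

\section{Order Homogeneity}

\subsection{Small Homogeneous Graphs}

Following~\cite{ghs}, an ordered graph is \emph{$(1-\epsilon,r)$-homogeneous} if at least a $1-\epsilon$ fraction of its nodes share one $r$-type.

\begin{thm}\label{thm:homog}
There is an absolute constant $C$ such that for all integers $k,r\ge1$ and all $0<\epsilon<1$ there is a connected, full, $(1-\epsilon,r)$-homogeneous $L$-digraph with $|L|=k$, girth larger than $2r+1$, and at most $(2kr/\epsilon)^{Cr}$ nodes.
\end{thm}

The proof is in Section~\ref{sec:constr}. The graph is $2k$-regular, so the girth alone forces $(2k-1)^r$ nodes. Hence the theorem is optimal up to the value of $C$ when $k\ge2$ and $r/\epsilon\le k^{O(1)}$. For fixed $k$ and $\epsilon$ it gives girth $\Omega(\log n/\log\log n)$ on $n$ nodes.

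Homogeneity obstructs matchings for the following reason.

\begin{lemma}\label{lem:unmatched}
Suppose that the outputs on a simple $L$-digraph form a matching, and that all nodes of a set $X$ have the same output. If every label occurs on an edge inside $X$, then no node of $X$ is matched.
\end{lemma}
\begin{proof}
If the common output contains $s$ or $s^{-1}$, then an edge with label $s$ inside $X$ is chosen. Its two ends agree, so the output contains both $s$ and $s^{-1}$. This is impossible in a matching.
\end{proof}

\subsection{Flat Nodes}

Our upper bounds use a local counterpart of homogeneity.

\begin{definition}
A node of an ordered graph is \emph{$\rho$-flat} if all of its neighbours have the same $\rho$-type as the node itself.
\end{definition}

\begin{lemma}\label{lem:inv}
Let $x$ be $\rho$-flat with $W_\rho(x)=B_\rho$. If $|g|+|u|\le\rho$ and $|g|+|v|\le\rho$, then
\[
u\preceq_x v\iff gu\preceq_x gv .
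\]
\end{lemma}
\begin{proof}
For a letter $s$ and $u,v\in B_{\rho-1}$, the relation $su\preceq_x sv$ means that $u\preceq_{xs}v$. By flatness this is equivalent to $u\preceq_x v$. Apply this to the letters of $g$ from right to left.
\end{proof}

If there are no flat nodes, the types form a weak colouring, and standard techniques~\cite{cv,ns} apply.

\begin{lemma}\label{lem:match}
Fix $k$. For each $\rho\ge1$ there is an $\OI$-algorithm with running time $O(\rho)$ that finds a matching with at least $n/(4k)$ edges in any ordered simple $n$-node $L$-digraph without $\rho$-flat nodes.
\end{lemma}
\begin{proof}
Each node takes its $\rho$-type as its colour and chooses a neighbour of a different colour as its parent. All choices are made according to a fixed order of the letters. There are at most $2^{|B_\rho|^2}$ colours. In $O(\log^*\rho)+O(1)$ rounds the Cole--Vishkin procedure~\cite{cv} reduces this number to six, so that each node still differs from its parent.

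Now run six phases. In phase $i$, each unmatched node of colour $i$ proposes to its parent, and each unmatched node that receives proposals accepts one. No node both proposes and receives a proposal in the same phase, so the result is a matching. In the end each node is matched or has a matched parent. The ends of an edge and their neighbours comprise at most $4k$ nodes, which gives the bound.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

Let $c_0=1/(5C)$, with $C$ as in Theorem~\ref{thm:homog}. Let $\Alg$ be the given $\OI$-algorithm, and let $r_0\ge1$ be the running time of a verifier for $\Pi$. For a large $n$, put
\[
r=\lceil 2c_0\log n/\log\log n\rceil\ge T(n^2),\qquad \epsilon=1/\log n .
\]
Let $\Hr$ be the graph of Theorem~\ref{thm:homog}, and let $h$ be its number of nodes. As $\log(2kr/\epsilon)\le(2+o(1))\log\log n$, we have $h\le n^{4/5+o(1)}\le n$. Therefore $t=T(hn)$ satisfies $t\le T(n^2)\le r$.

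Call the nodes of $\Hr$ with the common $r$-type \emph{good}. Because of the girth, this type is a linear order $<^*$ on $B_r$. On $n$-node graphs, define the $\PO$-algorithm $\Blg$ as follows. A node orders its $t$-view by $<^*$ and outputs what $\Alg$ outputs on the resulting type in a graph with $hn$ nodes.

Let $\Gr\in\Ff$ have $n$ nodes. Then $\Hr\times\Gr\in\Ff$ has $hn$ nodes. If $y$ is good, the $t$-type of $(y,v)$ is $W_t(v)$ ordered by $<^*$. Hence
\begin{equation}\label{eq:agree}
\Alg(\Hr\times\Gr,(y,v))=\Blg(\Gr,v)\quad\text{for all good $y$ and all $v\in V(\Gr)$.}
\end{equation}

\paragraph{Feasibility.}
For large $n$ we have $\epsilon|B_{r_0}|<1$. Hence there is a $y\in V(\Hr)$ such that all nodes within distance $r_0$ of $y$ are good. Let $v\in V(\Gr)$. By~\eqref{eq:agree}, the $r_0$-view of $v$ with the outputs of $\Blg$ equals the $r_0$-view of $(y,v)$ with the outputs of $\Alg$. So the outputs of $\Blg$ are consistent on the edges at $v$, and the verifier accepts at $v$.

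\paragraph{Approximation.}
Let $a$ be the size of the solution of $\Alg$ on $\Hr\times\Gr$, and let $b$ be that of $\Blg$ on $\Gr$. Summing the contributions of the nodes and using~\eqref{eq:agree}, we get
\[
(1-\epsilon)hb\le a\le hb+\epsilon khn .
\]
Since $\Pi$ is $\PO$-checkable, an optimal solution of $\Gr$ lifts to a feasible solution of $\Hr\times\Gr$ of size $h\opt(\Gr)$. For a minimisation problem this gives $a\le\alpha h\opt(\Gr)$, so $b\le\alpha\opt(\Gr)/(1-\epsilon)$. For a maximisation problem it gives $a\ge h\opt(\Gr)/\alpha$, so $b\ge\opt(\Gr)/\alpha-\epsilon kn$. \qed

\section{Separation in Logarithmic Time}\label{sec:sep}

In this section we prove Theorem~\ref{thm:sep}.

\subsection{Labelled Graphs}

Let $L=\{a,b,c\}$. For a prime $q\ge5$, the $L$-digraph $\Dr_q$ has the nodes $(t,z)\in\{1,\dots,q-1\}\times\Z_q$ and the edges
\[
(t,z)a=(t,tz),\qquad (t,z)b=(t,z+1),\qquad (t,z)c=(t+1,z)\ \text{ if } t<q-1.
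\]
Let $\Ff$ consist of all simple lifts of the graphs $\Dr_q$. This family is closed under lifts. A node that projects to $(t,z)$ is said to be on \emph{level} $t$.

\begin{lemma}\label{lem:noflat}
Let $\Gr\in\Ff$ have fewer than $2^\ell$ nodes. Then no linear order on $\Gr$ has a $3\ell$-flat node.
\end{lemma}
\begin{proof}
Put $\rho=3\ell$, and suppose that a node $x$ above $(t,z)$ is $\rho$-flat. The powers of $c$ in the $\rho$-view of $x$ determine $\min(t-1,\rho)$ and $\min(q-1-t,\rho)$. Node $x$ has a neighbour on level $t+1$ or $t-1$, and that neighbour has the same two values. Hence both values equal $\rho$. It follows that $t+\rho\le q-1$ and $W_\rho(x)=B_\rho$.

For $e\in\{0,1\}^\ell$ let $u_e=ab^{e_1}ab^{e_2}\dotsm ab^{e_\ell}\in B_{2\ell}$. In $\Dr_q$ we have
\[
(y,z)u_e=\Bigl(y,\ y^\ell z+\sum_{j=1}^{\ell}e_jy^{\ell-j}\Bigr).
\]
By the pigeonhole principle, $xu_e=xu_f$ for some $e\ne f$. Lemma~\ref{lem:inv} then gives $xc^iu_e=xc^iu_f$ for $0\le i<\ell$. Projecting to $\Dr_q$, we find that the polynomial $\sum_j(e_j-f_j)y^{\ell-j}$ has the $\ell$ distinct roots $t,t+1,\dots,t+\ell-1$ in $\Z_q$. But it is non-zero and has degree less than $\ell$.
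\end{proof}

\paragraph{Upper Bound.}
By Lemmas~\ref{lem:noflat} and~\ref{lem:match}, an $\OI$-algorithm finds a matching with at least $n/12$ edges in $O(\log n)$ rounds. This is a $6$-approximation.

\paragraph{Lower Bound.}
Let $\Kr_7$ be the simple full $L$-digraph on $\Z_7$ in which $a,b,c$ add $1,2,3$, respectively. The graph $\Gr_q=\Kr_7\times\Dr_q$ belongs to $\Ff$ and has $n=7q(q-1)$ nodes. Its $c$-edges form paths on $q-1$ nodes, so it has a perfect matching.

Consider a $\PO$-algorithm that runs for $T$ rounds on $\Gr_q$, where $2T+2\le q-1$. All nodes outside the first $T$ and the last $T$ levels have the view $B_T$. By Lemma~\ref{lem:unmatched} they are unmatched. An $\alpha$-approximation therefore requires $2T/(q-1)\ge1/\alpha$. Thus $T(n)=\Omega(\sqrt n)$ for $n=7q(q-1)$. Monotonicity and Bertrand's postulate extend this to all large $n$, which proves part~(a).

\subsection{Plain Graphs}\label{ssec:plain}

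Number the labels $a,b,c$ by $j=1,2,3$. Encode $\Gr\in\Ff$ as a plain graph $\Gr'$ by replacing each edge $(x,y)$ of label $j$ with a path $x,p_1,\dots,p_{2j},y$ and a pendant path $p_1,p',p''$. The original nodes are those of degree at least $5$, and the labels and directions can be recovered in constant time. Since the gadgets are trees, any lift of $\Gr'$ is the encoding of a lift of $\Gr$. Hence the graphs $\Gr'$ form a lift-closed family of maximum degree~$6$.

If $\Gr$ has $n$ nodes, then $\Gr'$ has
\[
n'=n+4n+6n+8n\,\frac{q-2}{q-1}\in[17n,19n]
\]
nodes. A matching of $\Gr$ translates locally into a matching of $\Gr'$ that covers the same original nodes and all new nodes. The $\OI$-algorithm above, run with $\ell=\lceil\log n'\rceil$, therefore leaves at most $5n/6$ nodes of $\Gr'$ unmatched. Its ratio is at most $17/(17-5/6)=102/97$.

For the lower bound we use $\Gr_q'$, which has a perfect matching. Let $\Yr$ be the encoding of a single node with three loops $a,b,c$. This is a simple graph on $19$ nodes. The natural map $\Gr_q'\to\Yr$ is locally bijective, except at the original nodes on the first and last levels. Fix a port numbering and orientation of $\Yr$ and pull them back to $\Gr_q'$, numbering the ports of the exceptional nodes arbitrarily.

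Consider a $\PO$-algorithm that runs for $T\le\beta q$ rounds, where $\beta>0$ is a small constant and $q$ is large. Call a node \emph{deep} if its distance from the exceptional nodes exceeds $T$. The output of a deep node depends only on its image in $\Yr$. Each node of $\Yr$ has $(1-O(\beta))n$ deep preimages, and each edge of $\Yr$ has a preimage with two deep ends. So the outputs of the deep nodes define a matching of $\Yr$. This matching misses a node, as $19$ is odd. Hence at least $(1-O(\beta))n$ nodes of $\Gr_q'$ are unmatched, and the ratio is at least $19/18-O(\beta)$. For small $\beta$ this exceeds $102/97$, which proves part~(b). \qed

\section{Lifts of a Fixed Graph}\label{sec:dich}

In this section we prove Theorem~\ref{thm:dich}. Implied constants may depend on $\Gr$.

\subsection{Soluble Groups}

The next lemma generalises the ordered wreath products used in~\cite{ghs}.

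\begin{lemma}\label{lem:cover}
Every finite soluble group $Q$ is a quotient of a group $U$ that has a left-invariant linear order and a finite-index subgroup isomorphic to some $\Z^d$.
\end{lemma}
\begin{proof}
We use induction on $|Q|$; the trivial group is the base case. Let $Q_1$ be a normal subgroup of prime index $p$, and let $U_1$ and $d_1$ be given by the induction hypothesis for $Q_1$. By the Kaloujnine--Krasner theorem~\cite[Chapter~7]{rotman}, $Q$ embeds in the wreath product $Q_1^p\rtimes\Z_p$. That group is a quotient of $U'=U_1^p\rtimes\Z$, where $\Z$ shifts the coordinates cyclically.

Call an element of $U'$ positive if its $\Z$-coordinate is positive, or if this coordinate is zero and its first non-identity coordinate in $U_1^p$ is positive. Products of positive elements are positive, and for $u\ne1$ exactly one of $u$ and $u^{-1}$ is positive. Declaring $u<v$ when $u^{-1}v$ is positive thus gives a left-invariant linear order. Moreover, $(\Z^{d_1})^p\times p\Z$ has finite index in $U'$. The preimage $U$ of $Q$ in $U'$ inherits both properties.
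\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(a)]
Take $U$ and $d$ from Lemma~\ref{lem:cover}; here $d\ge1$ because $Q$ is non-trivial. Lift the natural map $F\to Q$ to a homomorphism $F\to U$, written $w\mapsto\bar w$. Let $\bar B_m$ be the image of $B_m$. As $\Z^d$ has finite index in $U$, we have $|\bar B_m|=O(m^d)$. Hence for each $r$ there is an $m\in\{r,2r,\dots,r^2\}$ with
\[
|\bar B_{m+r}|/|\bar B_m|\le|\bar B_{r^2+r}|^{1/r}=1+o(1)\qquad(r\to\infty).
\]
For each $s\in L$, extend the partial injection $y\mapsto y\bar s$ on $\bar B_{m+r}$ to a permutation of this set. With the order of $U$, this gives an ordered full $L$-digraph $\Hr$.

Let $(y,x)$ be a node of $\Hr\times\Gr$ with $y\in\bar B_m$. For $u\in B_r$ we have $(y,x)u=(y\bar u,xu)$. Take $u,v\in B_r$. If $\bar u=\bar v$, then $u$ and $v$ have the same image in $Q$, so $(y,x)u=(y,x)v$. Otherwise, by left-invariance, these two nodes compare as $\bar u$ and $\bar v$ do. Thus all such nodes $(y,x)$ have the same $r$-type. They form a $1-o(1)$ fraction of a lift of $\Gr$ with $n=O(r^{2d})$ nodes.

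By Lemma~\ref{lem:unmatched}, an algorithm that runs for at most $r$ rounds on this lift finds a matching of size $o(n)$. Any maximal matching has at least $n/(4k)$ edges. An algorithm with a constant ratio therefore runs for more than $r$ rounds, for all large $r$. Its running time is $\Omega(n^{1/(2d)})$.
\end{proof}

\subsection{Balanced Products}

Let $S\subseteq F$ be closed under inverses. A product of elements of $S$ is \emph{balanced} if its factors can be partitioned into pairs of the form $s,s^{-1}$. The empty product is balanced, and so is any product of commutators of elements of $S$.

\begin{lemma}\label{lem:key}
Let $m,\ell\ge1$, and let $x$ be a $\rho$-flat node in an ordered full $L$-digraph on $n\ge2$ nodes, where $\rho\ge13m^3\ell\lceil\log n\rceil$. Let $S\subseteq B_\ell$ be closed under inverses, let $g$ be a $\preceq_x$-largest element of $S$, and assume that $1\prec_x g$. Then $w\prec_x g$ for every balanced product $w$ of at most $m$ elements of $S$.
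\end{lemma}
\begin{proof}
We measure displacement by counting the nodes of a suitable ball, and show that this measure is almost additive.

Let $\lambda=m\ell$, and let $\Sigma\subseteq B_\lambda$ be the set of products of at most $m$ elements of $S$. Let $J$ be the smallest interval of the node order that contains $x\Sigma$. Put $A_i=xB_i$ and $a_i=|J\cap A_i|$. The numbers $a_i$ are non-decreasing and lie between $1$ and $n$. Since $(1+1/(12m^2))^{12m^2}\ge2$, there is an $i$ with $\lambda\le i\le12m^2\lceil\log n\rceil\lambda$ such that
\begin{equation}\label{eq:slow}
E:=a_{i+\lambda}-a_i\le a_i/(12m^2).
\end{equation}
Note that $i+\lambda\le\rho$. For $w\in\Sigma$ define
\[
\mu(w)=|\{y\in A_i:y<xw\}|-|\{y\in A_i:y<x\}| .
\]
Then $\mu$ is non-decreasing with respect to $\preceq_x$, and we have $\mu(1)=0$ and $\mu(g)\ge1$.

We claim that
\begin{equation}\label{eq:quasi}
|\mu(uv)-\mu(u)-\mu(v)|\le E\qquad\text{whenever } u,v,uv\in\Sigma .
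\end{equation}
By Lemma~\ref{lem:inv}, the maps $xw\mapsto xuw$ and $xw\mapsto xu^{-1}w$, for $w\in B_i$, are well-defined order-preserving injections $A_i\to A_{i+\lambda}$. Let $I$ be the interval between $x$ and $xv$, and let $I'$ be the interval between $xu$ and $xuv$, both taken without their upper endpoints. The first map sends $I\cap A_i$ into $I'\cap A_{i+\lambda}$, and the second sends $I'\cap A_i$ into $I\cap A_{i+\lambda}$. Both intervals lie in $J$, so $|I\cap A_i|$ and $|I'\cap A_i|$ differ by at most $E$. These two counts equal $\mu(v)$ and $\mu(uv)-\mu(u)$ up to a common sign, which proves~\eqref{eq:quasi}.

For $s\in S$, inequality~\eqref{eq:quasi} gives $|\mu(s)+\mu(s^{-1})|\le E$, and hence $|\mu(s)|\le\mu(g)+E$. For a product $w=s_1\dotsm s_p$ with $p\le m$ it gives
\begin{equation}\label{eq:sum}
|\mu(w)-\mu(s_1)-\dots-\mu(s_p)|\le mE .
\end{equation}
Thus $|\mu|\le m\mu(g)+2mE$ on $\Sigma$. The endpoints of $J$ lie in $x\Sigma\subseteq A_i$, so
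\[
a_i=\max_\Sigma\mu-\min_\Sigma\mu+1\le3m\mu(g)+4mE .
\]
Together with~\eqref{eq:slow} this yields $8m^2E\le3m\mu(g)$, and so $2mE<\mu(g)$. If $w$ is balanced, we can pair up the terms in~\eqref{eq:sum} to get $\mu(w)\le2mE<\mu(g)$. Therefore $w\prec_x g$.
\end{proof}

\subsection{Insoluble Groups}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(b)]
The derived series of $Q$ ends in a subgroup $P\ne1$ with $[P,P]=P$. Let $S_0$ consist of the elements of $B_{|Q|}$ whose image in $Q$ lies in $P$. Let $S_{i+1}$ consist of the products of at most $|Q|$ commutators of elements of $S_i$. Put $K=4|Q|$. In a finite group, each element is a product of fewer generators than the order of the group. Hence induction shows the following.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $S_i$ is closed under inverses and maps onto $P$.
\item $S_i\subseteq B_{K^{i+1}}$.
\item For $j>i$, each element of $S_j$ is a balanced product of at most $K^{j-i}$ elements of $S_i$.
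\end{enumerate}
Given $n$, set
\[
t=\lceil\sqrt{\log n}\,\rceil,\quad \ell=K^{t+1},\quad m=(2K)^{t+1},\quad \rho=13m^3\ell\lceil\log n\rceil=2^{O(\sqrt{\log n})}.
\]
By Lemma~\ref{lem:match}, it suffices to show that no ordered $n$-node lift of $\Gr$ has a $\rho$-flat node. Suppose that $x$ is such a node. In the applications of Lemma~\ref{lem:inv} below, the total length of the words is at most $(t+1)2^t\ell\le\rho$.

Let $w\in B_\ell$ satisfy $xw=x$. Then $xgw=xg$ for all $g\in B_{|Q|}$ by Lemma~\ref{lem:inv}. Since $\Gr$ is connected, the nodes $xg$ project onto all nodes of $\Gr$. So $w$ has trivial image in $Q$.

By~(i) and~(ii), each $S_i$ with $0\le i\le t$ therefore contains a $w$ with $xw\ne x$. Lemma~\ref{lem:inv} shows that $1\prec_x w$ or $1\prec_x w^{-1}$. Let $g_i$ be a $\preceq_x$-largest element of $S_i$. Then $1\prec_x g_i$, and by the same lemma $g_i\preceq_x g_i^d$ for $1\le d<2^t$.

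Consider the nodes
\[
xg_0^{e_0}g_1^{e_1}\dotsm g_t^{e_t},\qquad 0\le e_0,\dots,e_t<2^t .
\]
There are $2^{t(t+1)}>n$ exponent vectors, so two of them, $e$ and $f$, give the same node. Let $i$ be the first index at which they differ, say with $d=e_i-f_i>0$. Cancelling the common prefix by Lemma~\ref{lem:inv}, we get $xg_i^du=xv$, where
\[
u=g_{i+1}^{e_{i+1}}\dotsm g_t^{e_t},\qquad v=g_{i+1}^{f_{i+1}}\dotsm g_t^{f_t}.
\]
Hence $xg_i^d=xvu^{-1}$. By~(iii), $vu^{-1}$ is a balanced product of at most $2^{t+1}(K+\dots+K^t)\le m$ elements of $S_i$. Lemma~\ref{lem:key} gives $vu^{-1}\prec_x g_i\preceq_x g_i^d$, a contradiction.
\end{proof}

\section{Construction of Small Homogeneous Graphs}\label{sec:constr}

It remains to prove Theorem~\ref{thm:homog}. The nodes will be the integer $2\times2$ matrices in a box. An edge multiplies a node by a matrix close to the identity and rounds the result. We have to show that short walks rarely leave the box, and that different walks end far enough apart for rounding not to affect their order.

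\subsection{Generators}

Let $L=\{s_1,\dots,s_k\}$. Choose a prime $q$ with $200k^2r/\epsilon\le q\le400k^2r/\epsilon$, and put $\delta=4k^2r/q\le\epsilon/50$. For $0\le j\le k$ define the column vector $z_j=(1,j)^{\mathsf T}$ and the row vector $z_j^\perp=(-j,1)$, so that $z_i^\perp z_j=j-i$. For $1\le j\le k$ let
\[
Z_j=z_jz_j^\perp,\qquad M_j=I+Z_j/q .
\]
Since $Z_j^2=0$, we have $\det M_j=1$ and $M_j^e=I+eZ_j/q$ for all $e\in\Z$. The assignment $s_j\mapsto M_j$ extends to a homomorphism $w\mapsto M_w$ from $F$ to $\SL_2(\Z[1/q])$.

We use the Euclidean operator norm. As $\|Z_j\|=1+j^2\le2k^2$,
\[
\|M_w-I\|\le(1+2k^2/q)^{|w|}-1\le\exp\bigl(\delta|w|/(2r)\bigr)-1 .
\]
In particular, $\|M_w-I\|\le\delta$ for $|w|\le r$, and $\|M_w-I\|\le1$ for $|w|\le2r+1$.

\begin{lemma}\label{lem:sep}
If $1\le|w|\le2r+1$, then $q^{2r+1}z_0^\perp M_wz_0$ is a non-zero integer of absolute value at most $q^{2r+1}$.
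\end{lemma}
\begin{proof}
Write $w=s_{j_1}^{e_1}\dotsm s_{j_m}^{e_m}$ with all $e_i\ne0$ and $j_i\ne j_{i+1}$. Then $m\le2r+1$, and $q^mM_w=\prod_i(qI+e_iZ_{j_i})$ is an integer matrix. We have
\[
q^m z_0^\perp M_wz_0\equiv e_1\dotsm e_m\cdot j_1(j_2-j_1)\dotsm(j_m-j_{m-1})(-j_m)\pmod q .
\]
Each factor on the right is non-zero and smaller than the prime $q$ in absolute value. So the left side is a non-zero integer. The upper bound follows from $z_0^\perp M_wz_0=z_0^\perp(M_w-I)z_0$.
\end{proof}

For distinct $u,v\in B_r$ put $D(u,v)=\det(M_uz_0,M_vz_0)$. Since $\det M_u=1$, we have $D(u,v)=\det(z_0,M_{u^{-1}v}z_0)=z_0^\perp M_{u^{-1}v}z_0$. Lemma~\ref{lem:sep} gives
\begin{equation}\label{eq:D}
|D(u,v)|\ge q^{-2r-1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:homog}}

\paragraph{Rounding.}
For $X\in\Z^{2\times2}$ define
\[
X\cdot s_j=X+\lfloor Xz_j/q\rfloor\,z_j^\perp,\qquad
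X\cdot s_j^{-1}=X-\lfloor Xz_j/q\rfloor\,z_j^\perp,
\]
where the floor is taken in each coordinate. Neither map changes $Xz_j$, so they are inverse to each other. Hence we obtain a right action of $F$ on $\Z^{2\times2}$.

A single step differs from multiplication by $M_j^{\pm1}$ by a matrix of norm at most $\sqrt2\sqrt{1+j^2}\le2k$. Along a word of length at most $r$, each such error is subsequently multiplied by a matrix of norm at most $2$. Therefore
\begin{equation}\label{eq:err}
\|X\cdot w-XM_w\|\le4kr\qquad\text{for all } w\in B_r .
\end{equation}

\paragraph{The Box.}
Let $N=q^{2r+2}$. Let $V$ be the set of $X\in\Z^{2\times2}$ such that all entries of $X-3NI$ have absolute value at most $N$. Every $X\in V$ satisfies
\[
X_{11}>0,\qquad \det X\ge3N^2,\qquad \|X\|\le5N .
\]
For each $j$, extend the partial injection $X\mapsto X\cdot s_j$ on $V$ to a permutation of $V$. This defines a full $L$-digraph $\Hr_0$.

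Call $X$ \emph{inner} if all entries of $X-3NI$ have absolute value at most $(1-6\delta)N$. The fraction of inner nodes is at least
\[
(1-6\delta-1/N)^4\ge1-28\delta\ge1-\epsilon .
\]
For $X\in V$ and $w\in B_r$, inequality~\eqref{eq:err} gives $\|X\cdot w-X\|\le5N\delta+4kr\le6N\delta$. So if $X$ is inner, all matrices $X\cdot w$ with $w\in B_r$ lie in $V$, and the walk $w$ from $X$ in $\Hr_0$ ends at $X\cdot w$.

\paragraph{Linear Order.}
Order $V$ by the slope $X_{21}/X_{11}$ of the first column $Xz_0$, breaking ties arbitrarily. Then $\det(Xz_0,Yz_0)>0$ implies $X<Y$.

Let $X$ be inner, and let $u,v\in B_r$ be distinct. Without rounding we would have
\[
\det(XM_uz_0,\,XM_vz_0)=\det X\cdot D(u,v),
\]
which by~\eqref{eq:D} has absolute value at least $3N^2q^{-2r-1}=3qN$. Both vectors in this determinant have norm at most $10N$. By~\eqref{eq:err}, replacing them with $(X\cdot u)z_0$ and $(X\cdot v)z_0$ changes the determinant by at most
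\[
2\cdot10N\cdot4kr+(4kr)^2\le96krN<qN .
\]
The sign is therefore unchanged. The nodes $X\cdot u$ and $X\cdot v$ are distinct, and
\[
X\cdot u<X\cdot v\iff D(u,v)>0 .
\]
The right side does not involve $X$. Hence all inner nodes have the same $r$-type, and this type is a linear order on $B_r$.

\paragraph{Girth.}
Let $p=q^{2r+1}+1$. As $q$ is invertible modulo $p$, we can reduce the matrices $M_w$ modulo $p$. Let $\Kr$ be the full $L$-digraph on $\SL_2(\Z/p\Z)$ in which $s_j$ acts as right multiplication by $M_j$. If $1\le|w|\le2r+1$, then by Lemma~\ref{lem:sep} the lower left entry of $M_w$ is non-zero modulo $p$. So $w$ fixes no node of $\Kr$, and hence no node of $\Hr_0\times\Kr$. This product is thus a simple full $L$-digraph of girth larger than $2r+1$.

If $X$ is inner, the walks in $B_r$ from a node $(X,Y)$ of the product end at nodes with distinct first coordinates. So $(X,Y)$ has the same $r$-type as $X$, and the product is $(1-\epsilon,r)$-homogeneous. By averaging, so is one of its connected components. That component has at most
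\[
(2N+1)^4p^4\le q^{16r+20}=(2kr/\epsilon)^{O(r)}
\]
nodes, where the implied constant is absolute. \qed

\end{document}
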